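# One Negative Principal Minor and the Number of Isolated Solutions of a Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear complementarity problem has at most one isolated solution if its matrix has no negative principal minor, and at most three solutions if all the principal minors are negative. We show that a single negative principal minor allows $2^{n-3}$ isolated solutions in order $n\ge5$, and that this is the exact maximum. The maximum is the same for matrices whose principal minors are all nonpositive. In both classes, for $n\ge 5$, the possible numbers of solutions are precisely $0,1,\dots,2^{n-3}$ and infinity, while at most three solutions are stable. For an arbitrary matrix with $k\ge1$ negative principal minors, there are at most $2^{n-3}+21k/8$ isolated solutions and at most $3k$ stable ones.

*Key words.* Complementarity problem, isolated solution, stability, degree, $\mathbf P_0$-matrix, $\mathbf N_0$-matrix.

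## 1. Introduction.

For $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(M,q)$ asks for a vector $x$ with

$$x\ge0,\qquad w:=Mx+q\ge0,\qquad x^Tw=0. \tag{1}$$

Our general reference is Cottle, Pang and Stone 1992.

Gowda 1993 used degree theory to obtain results of two kinds. The first kind concerns $\mathbf P_0$-matrices, whose principal minors are nonnegative. For these, every isolated solution is stable, and consequently there is at most one isolated solution. The number of solutions is thus zero, one or infinity, a fact that Gowda attributes to Cottle and Guu. The second kind concerns $\mathbf N$-matrices, whose principal minors are negative, and their near relatives. An $\mathbf N$-matrix gives at most three solutions (Kojima and Saigal 1979, 1981), and Gowda determined the number for every $q$.

In this paper we find out how far these results extend when their hypotheses are weakened slightly. In the first we allow one negative principal minor. In the second we allow zero minors, that is, we consider $\mathbf N_0$-*matrices*, whose principal minors are nonpositive. A principal pivot reduces the first question to the second. Solvability for matrices of this type was studied by Pye 1992 and by Mohan, Parthasarathy and Sridhar 1992. The later results on solution counts and degrees for exact order matrices (Mohan, Parthasarathy and Sridhar 1994, Sridhar 1996) require all principal minors to be nonzero. For isolated solutions in our two classes, we know of no earlier bound other than the general one, $2^n$.

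In §3 we construct, for $n\ge4$, a matrix that lies in both classes and has any prescribed number of solutions from $0$ to $2^{n-3}$, depending on $q$. The rest of the paper shows that this example is extremal.

- With $k\ge1$ negative principal minors there are at most $2^{n-3}+21k/8$ isolated solutions (§§4–5). So the first negative minor raises the maximum from $1$ to at least $2^{n-3}$, and a further $o(2^n)$ of them leave it asymptotic to $2^{n-3}$.
- With one negative principal minor, or with an $\mathbf N_0$-matrix, there are at most $\max\{3,2^{n-3}\}$ isolated solutions. If there are more than three, then no solution is stable (§6).
- The classical bound of three does hold for the isolated solutions when the $\mathbf N_0$-matrix has no zero row, is symmetric, or is a limit of $\mathbf N$-matrices (§6).

We use the following notation. The solution set of (1) is SOL$(M,q)$, the $j$th unit vector is $e_j$, and $\triangle$ denotes symmetric difference. For $\alpha\subseteq\{1,\dots,n\}$ we put $d(\alpha)=\det M_{\alpha\alpha}$, with $d(\varnothing)=1$. The term principal minor refers to nonempty $\alpha$. With a solution $x$ we associate the sets

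$$I=\{i:x_i>0\},\qquad J=\{i:w_i>0\},\qquad K=\{i:x_i=w_i=0\}. \tag{2}$$

The set $I$ is the *support* of $x$, and $x$ is *nondegenerate* if $K=\varnothing$.

## 2. Preliminaries.

BASES. The *bases* of a solution $x$ are the members of

$$\mathcal B(x)=\{\alpha: I\subseteq\alpha\subseteq I\cup K\}.$$

We call $x$ *basic* if $d(\alpha)\ne0$ for some $\alpha\in\mathcal B(x)$, and *nonbasic* otherwise. The zero vector, when it is a solution, is basic. The solutions having a given base form a convex set. Hence an isolated solution shares no base with any other solution.

We call $q$ *generic* if every solution of LCP$(M,q)$ is nondegenerate and basic. The other vectors $q$ lie in finitely many proper subspaces, so generic vectors are dense.

DEGREE AND STABILITY. A matrix $M$ is an $\mathbf R_0$-matrix if SOL$(M,0)=\{0\}$. For such a matrix, the sum

$$\deg M=\sum_{x\in \mathrm{SOL}(M,q)}\operatorname{sgn}d(I) \tag{3}$$

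has the same value for all generic $q$. If this value is nonzero, LCP$(M,q)$ is solvable for every $q$ (see Gowda 1993, §2).

A solution $x$ is *stable* if it is isolated and each neighbourhood of $x$ meets SOL$(M',q')$ for all $(M',q')$ sufficiently near $(M,q)$. We shall use Theorem 1 of Gowda 1993: *an isolated solution of a problem with a $\mathbf P_0$-matrix is stable.*

PIVOTING. Let $d(\beta)\ne0$. Put $(u_j,v_j)=(w_j,x_j)$ for $j\in\beta$, and $(u_j,v_j)=(x_j,w_j)$ otherwise. The equation $w=Mx+q$ becomes $v=Au+r$, where $A$ is the principal pivot transform of $M$ on $\beta$. Tucker's formula (see Cottle, Pang and Stone 1992) states that

$$\det A_{\gamma\gamma}=d(\beta\triangle\gamma)/d(\beta). \tag{4}$$

The map $x\mapsto u$ is an affine bijection from SOL$(M,q)$ to SOL$(A,r)$, and it turns a base $\alpha$ into the base $\alpha\triangle\beta$. Pivoting is its own inverse and depends continuously on the data, so it preserves isolation and stability.

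For an index set $L$, we call LCP$(A_{LL},r_L)$ the *restriction to $L$ at $\beta$*. A solution of the restriction, padded with zeros, solves LCP$(A,r)$ if and only if $v_j\ge0$ for all $j\notin L$.

**LEMMA 1.** *A stable solution is basic.*

PROOF. Let $x$ be stable. For generic $q'$ near $q$, LCP$(M,q')$ has a solution $x'$ near $x$. By continuity, the support $\alpha$ of $x'$ contains $I$ and misses $J$. Thus $\alpha\in\mathcal B(x)$, and $d(\alpha)\ne0$ because $q'$ is generic. □

**LEMMA 2.** *Let $x$ be an isolated solution, and let $\beta\subseteq I\cup K$ satisfy $d(\beta)\neq0$. Suppose that $d(\alpha)/d(\beta)\ge0$ whenever $\beta\cap I\subseteq\alpha\subseteq I\cup K$. Then $x$ is stable.*

PROOF. Pivot on $\beta$ and put $L=(I\cup K)\setminus(\beta\cap I)$. At $x$ we have $u_j=0$ and $v_j>0$ for $j\notin L$. If $L$ is empty, then $r>0$ and the assertion is clear.

Otherwise, $u_L$ is an isolated solution of the restriction to $L$, and $A_{LL}$ is a $\mathbf P_0$-matrix by (4). Gowda's theorem shows that $u_L$ is stable. After a small change in $(M,q)$, the restriction therefore has a solution near $u_L$. At this solution we still have $v_j>0$ for $j\notin L$, so it yields a solution of the perturbed problem near $x$. □

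## 3. An example with one negative principal minor.

Consider first

$$M=\begin{bmatrix}0&0&0&0&0\\1&0&0&0&0\\1&1&0&0&0\\1&1&1&0&0\\-1&-1&-1&-1&-1\end{bmatrix},\qquad q=\begin{bmatrix}0\\-1\\-2\\-3\\3\end{bmatrix}.$$

This problem has exactly four solutions,

$$(3,0,0,0,0),\quad(2,0,1,0,0),\quad(1,2,0,0,0),\quad(1,1,1,0,0),$$

one for each way of writing $3$ as an ordered sum of positive integers. In the general construction we put weights in the last two rows, so that solutions can be removed one at a time. Triangular matrices with zero diagonal entries were used for another purpose by Kojima, Megiddo, Noma and Yoshise 1991, in proving that the problem is NP-complete for $\mathbf P_0$-matrices.

**THEOREM 1.** *For each $n\ge4$ there is an $n\times n$ integer $\mathbf R_0$-matrix $M$ such that*

(a) *one principal minor of $M$ equals $-1$ and all the others are zero;*

(b) *as $q$ varies, $|\mathrm{SOL}(M,q)|$ takes each of the values $0,1,\dots,2^{n-3}$ and infinity.*

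PROOF. Let $m=n-2$ and $g(x)=\sum_{i=1}^m m^ix_i$. For real $\theta$, define $M$ and $q$ by

$$\begin{aligned}
w_j&=x_1+\dots+x_{j-1}-(j-1)\qquad(1\le j\le m),\\
w_{n-1}&=g(x)-\theta,\\
w_n&=\theta-g(x)-x_{n-1}-x_n.
\end{aligned} \tag{5}$$

The matrix $M$ does not depend on $\theta$. It is lower triangular with diagonal $(0,\dots,0,-1)$, which gives (a). Its last row is negative, so it is an $\mathbf R_0$-matrix.

Since $w_{n-1}+w_n=-x_{n-1}-x_n$, the conditions of (1) for the last two indices are equivalent to

$$x_{n-1}=x_n=0,\qquad g(x)=\theta.$$

We now solve the conditions for the first $m$ indices. From $w_2\ge0$ we get $x_1\ge1$. Let

$$S=\{1=i_1<i_2<\dots<i_p\}$$

be the part of the support that lies in $\{1,\dots,m-1\}$, and put $i_{p+1}=m$. Define $z^S$ to have the entry $i_{l+1}-i_l$ in position $i_l$ for $1\le l\le p$, and zeros elsewhere.

The equations $w_{i_2}=\dots=w_{i_p}=0$ say that $x_{i_l}=z^S_{i_l}$ for $l<p$. Then $w_m=x_{i_p}-z^S_{i_p}$, and this must be nonnegative and complementary to $x_m$. Thus $x$ lies on one of the two rays

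$$z^S+\lambda e_{i_p},\qquad z^S+\lambda e_m\qquad(\lambda\ge0). \tag{6}$$

Conversely, every point of these rays satisfies the first $m$ conditions. Complementarity is clear, and for $i_l<j\le i_{l+1}$ we have $x_1+\dots+x_{j-1}\ge i_{l+1}-1\ge j-1$.

There are $2^{m-2}$ sets $S$, and rays belonging to different sets are disjoint. Along each ray, $g$ increases strictly to infinity. Therefore

$$|\mathrm{SOL}(M,q)|=2\,|\{S:g(z^S)<\theta\}|+|\{S:g(z^S)=\theta\}|. \tag{7}$$

The entries of $z^S$ are digits in base $m$, so the numbers $g(z^S)$ are distinct. As $\theta$ increases, (7) passes through every integer from $0$ to $2^{m-1}=2^{n-3}$.

Finally, LCP$(M,e_n)$ has the solutions $\lambda e_{n-1}$ for $0\le\lambda\le1$. □

REMARK. No solution of (5) is stable, because the problem becomes infeasible when $q_1$ is decreased. Thus the equivalence of isolation and stability also fails in the presence of one negative minor.

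## 4. A counting inequality.

The solutions in (5) are nonbasic. We show that no matrix of order $n$ has more than $2^{n-3}$ isolated solutions of this kind. The first step of the proof is the usual argument for Bézout's inequality (cf. Heintz 1983), which is elementary here because the equations factor.

**THEOREM 2.** *Let $M\in R^{n\times n}$ and $q\in R^n$ be arbitrary. If LCP$(M,q)$ has $b$ basic and $c$ nonbasic isolated solutions, then*

$$b+8c\le2^n. \tag{8}$$

PROOF. Let

$$E_\alpha=\{x: w_j=0\text{ for }j\in\alpha,\ x_j=0\text{ for }j\notin\alpha\}.$$

When $E_\alpha$ is nonempty, it is an affine space whose dimension is the nullity of $M_{\alpha\alpha}$. We call the maximal sets among the nonempty $E_\alpha$ *flats*, and we give a flat $Z$ the *weight* $2^{\dim Z}$.

We claim that the total weight of the flats is at most $2^n$. Start with the list consisting of $R^n$, and process $j=1,\dots,n$ in turn. A listed space on which $x_j$ or $w_j$ vanishes identically is kept. Any other listed space is replaced by its nonempty intersections with $\{x_j=0\}$ and $\{w_j=0\}$. There are at most two of these, each of dimension one less, so the sum of $2^{\dim}$ over the list does not increase.

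The final list covers every $E_\alpha$, and each of its members lies in some $E_\alpha$. An affine space covered by finitely many affine spaces lies in one of them. Hence each flat is on the final list, and the claim follows.

A solution $x$ belongs to $E_\alpha$ exactly when $\alpha\in\mathcal B(x)$. So no flat contains two isolated solutions, while each solution lies in some flat. It remains to show that the flats through a nonbasic isolated solution $x$ have total weight at least $8$.

For each $\beta\in\mathcal B(x)$, the space $E_\beta$ has positive dimension and lies in a flat through $x$. We say that such a flat *covers* $\beta$. It is enough to prove that a flat $Z$ through $x$ covers at most the fraction $2^{\dim Z}/8$ of $\mathcal B(x)$. Only the dimensions $1$ and $2$ need attention.

Write $Z=E_\alpha=x+D$, where $\alpha\in\mathcal B(x)$ and $D$ is a linear space. For $j\in K$, define a linear functional on $D$ by

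$$y_j(\xi)=\begin{cases}\xi_j&\text{if }j\in\alpha,\\(M\xi)_j&\text{if }j\notin\alpha.\end{cases}$$

If all $y_j(\xi)$ are nonnegative, then $x+\epsilon\xi$ is a solution for small $\epsilon>0$. Since $x$ is isolated,

$$\xi\in D,\quad y_j(\xi)\ge0\ \text{ for all } j\in K\quad\Longrightarrow\quad\xi=0. \tag{9}$$

The bases of $x$ are the sets $\alpha\triangle F$ with $F\subseteq K$, and

$$E_{\alpha\triangle F}\cap Z=x+\{\xi\in D:y_j(\xi)=0\text{ for }j\in F\}.$$

So if $Z$ covers $\alpha\triangle F$, the functionals indexed by $F$ have a nonzero common null vector.

Suppose that $\dim Z=1$. By (9), at least two of the $y_j$ are nonzero. The set $F$ must avoid both indices, so the fraction covered is at most $1/4$.

Suppose that $\dim Z=2$. Then $F$ cannot index two linearly independent functionals. If three of the $y_j$ are pairwise independent, $F$ contains at most one of these three indices, and the fraction is at most $4/8$. Otherwise, (9) forces the nonzero $y_j$ to lie on exactly two lines through the origin, with at least two on each line. Choose two indices for each line. Of the $16$ subsets of these four indices, only $7$ fail to meet both pairs, so the fraction is at most $7/16$. In either case it is at most $1/2$. □

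## 5. Basic solutions and negative principal minors.

We next bound the number $b$ in (8). For this we need the sign pattern of an $\mathbf N_0$-matrix.

The *digraph* of $M$ has an arc $j\to i$ whenever $m_{ij}\ne0$. Cycles are directed, and loops count as cycles. A *signature* of $M$ is a vector $s$ with entries $\pm1$ such that $s_is_jm_{ij}\le0$ for all $i,j$. It is known that $\mathbf N$-matrices have signatures (Parthasarathy and Ravindran 1990, Mohan and Sridhar 1992). Lemma 4 gives the version that we need when zero minors are present.

**LEMMA 3.** *For any square matrix $M$, an index $i$ lies on a cycle if and only if $d(\alpha)\ne0$ for some $\alpha$ containing $i$.*

PROOF. A nonzero term in the expansion of $d(\alpha)$ covers $\alpha$ by cycles. This gives the "if" part.

Conversely, let $i=i_0\to i_1\to\dots\to i_p\to i_0$ be a shortest cycle through $i$, and let $\alpha$ be its vertex set. There is no arc $i_a\to i_l$ with $l>a+1$, and no arc $i_a\to i_0$ with $a<p$. Hence this is the only cycle through $i$ within $\alpha$. Up to sign, $d(\alpha)$ is the product of the entries along it. □

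**LEMMA 4.** *Let $M$ be an $\mathbf N_0$-matrix in which every index lies on a cycle. Then the digraph of $M$ is strongly connected, and $M$ has a signature $s$, unique up to sign. If $\xi_i(M\xi)_i<0$ for all $i$, then $\operatorname{sgn}\xi=\pm s$.*

PROOF. Suppose that there are two strong components. By Lemma 3 they contain sets $\alpha$ and $\beta$, respectively, with $d(\alpha)<0$ and $d(\beta)<0$. Then $d(\alpha\cup\beta)=d(\alpha)d(\beta)>0$, which is impossible. So the digraph is strongly connected, and a signature, if there is one, is unique up to sign.

For $t>0$ in $R^n$, let $T=\operatorname{diag}(t)$. With $I_n$ the identity matrix, we have

$$\det(I_n+TM)=1-h(t),\qquad h(t)=\sum_{\alpha\ne\varnothing}|d(\alpha)|\prod_{i\in\alpha}t_i.$$

By Lemma 3, every variable occurs in $h$. Along each positive ray from the origin, $h$ increases strictly from $0$ to infinity. Hence $H=\{t>0:h(t)=1\}$ is a continuous image of the positive orthant and is connected.

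Let $t\in H$. Deleting row and column $i$ from $I_n+TM$ leaves a matrix with determinant $1-h(t-t_ie_i)>0$. Therefore the kernel of $I_n+TM$ is spanned by a vector $\xi(t)$ with no zero entry. If we normalize it by $\xi_1(t)=1$, it depends continuously on $t$. Its sign vector $s$ is then constant on $H$.

We show that $s$ is a signature. The diagonal of $M$ is nonpositive. Fix $j$, and set $t_i=\tau$ for all $i\ne j$. As a function of $t_j$, $h$ is affine with positive slope, and its constant term tends to zero with $\tau$. So for small $\tau>0$ we can choose $t_j>0$ with $t\in H$. The rows $i\ne j$ of $(I_n+TM)\xi(t)=0$ do not involve $t_j$, and they give

$$\xi_i(t)/\xi_j(t)=-\tau m_{ij}+O(\tau^2).$$

Hence $s_is_jm_{ij}\le0$.

Finally, suppose that $\xi_i(M\xi)_i<0$ for all $i$. Put $t_i=-\xi_i/(M\xi)_i$. Then $(I_n+TM)\xi=0$, so $t\in H$ and $\xi$ is a multiple of $\xi(t)$. □

**LEMMA 5.** *If $M$ is an $\mathbf N_0$-matrix, then LCP$(M,q)$ has at most two solutions that are nonzero, nondegenerate and basic.*

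PROOF. Let $x$ and $x'$ be two such solutions. Their supports $\alpha$ and $\alpha'$ are distinct, and $d(\alpha)$ and $d(\alpha')$ are negative.

Suppose that $i\in\alpha\cap\alpha'$, and let $L$ be the complement of $\{i\}$. By (4), the restriction to $L$ at $\alpha$ has a $\mathbf P_0$-matrix. It also has two nondegenerate basic solutions, with supports $\varnothing$ and $\alpha\triangle\alpha'$. Both persist when a small positive multiple of the identity is added to the matrix. But the new matrix has positive principal minors and so gives a unique solution. This shows that $\alpha\cap\alpha'=\varnothing$.

Put $\beta=\alpha\cup\alpha'$ and $\xi=(x-x')_\beta$. Then $\xi$ is positive on $\alpha$ and negative on $\alpha'$. By nondegeneracy, $M_{\beta\beta}\xi=(w-w')_\beta$ is negative on $\alpha$ and positive on $\alpha'$. By Lemma 3, every index of $\beta$ lies on a cycle within $\beta$. Lemma 4 now shows that the signatures of $M_{\beta\beta}$ are $\pm\operatorname{sgn}\xi$.

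Let $C$ be the set of all indices on cycles of $M$. By Lemma 4, $M_{CC}$ has a signature $s$, and $s_\beta$ is a signature of $M_{\beta\beta}$. Thus $s$ is constant on $\alpha$ and takes the opposite value on $\alpha'$. This cannot hold for every pair among three supports. □

**THEOREM 3.** *Let $M\in R^{n\times n}$ have $k\ge1$ negative principal minors and any number of zero ones. For every $q$, LCP$(M,q)$ has at most $3k$ basic isolated solutions, and hence at most $3k$ stable solutions. The total number of isolated solutions is at most*

$$2^{n-3}+\tfrac{21}{8}k.$$

PROOF. Isolated solutions do not share bases, so at most $k$ of them have a base $\alpha$ with $d(\alpha)<0$. Let $p$ be the number of the remaining basic isolated solutions. Each of these has a base $\beta$ with $d(\beta)>0$ and is stable by Lemma 2. As in the proof of Lemma 1, a generic $q'$ near $q$ then gives $p$ distinct nondegenerate solutions whose supports have $d>0$. We show that $p\le2k$.

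A *subcube* is a family of the form $\{\beta\triangle\gamma:\gamma\subseteq L\}$. Start with the family of all index sets. Whenever a subcube contains two sets with $d<0$, split it according to an index at which they differ. This ends in a partition into $k$ subcubes, each containing exactly one set with $d<0$.

Consider one of these subcubes, and write it as above with $d(\beta)<0$. By (4), the restriction of LCP$(M,q')$ to $L$ at $\beta$ has an $\mathbf N_0$-matrix. Those of our $p$ solutions whose supports lie in the subcube give distinct nonzero, nondegenerate, basic solutions of the restriction. By Lemma 5 there are at most two of them. Hence $p\le2k$ and $b\le3k$.

The statement on stable solutions follows from Lemma 1. Finally, (8) gives $b+c\le2^{n-3}+7b/8$. □

Together with Theorem 1, this determines the maximum asymptotically.

**COROLLARY 1.** *Let $1\le k=o(2^n)$ as $n\to\infty$. The maximum number of isolated solutions, over all $q$ and all $n\times n$ matrices with at most $k$ negative principal minors, is $(1+o(1))\,2^{n-3}$.*

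## 6. The number of solutions corresponding to an $\mathbf N_0$-matrix.

For $k=1$, Theorem 3 leaves a gap of two solutions. We close it by locating the supports of the nonbasic isolated solutions.

Let $M$ be an $\mathbf N_0$-matrix, and let $C$ be the set of indices on cycles. By Lemma 4, $C$ is either empty or a strong component for which $M_{CC}$ has a signature. Let $U$ be the set of indices outside $C$ from which there is a path to $C$. There is no cycle within $U$. Also, *every arc that ends in $U$ starts in $U$*: its initial index reaches $C$, and it cannot belong to $C$, since its final index would then lie on a cycle.

**LEMMA 6.** *Let $M$ be an $\mathbf N_0$-matrix and $x$ a nonbasic isolated solution of LCP$(M,q)$. Then $\varnothing\ne I\subseteq U$, and $M$ has no signature.*

PROOF. Since $x$ is nonbasic, $I\ne\varnothing$. Put $G=I\cup K$. If some $\beta\subseteq G$ with $d(\beta)\ne0$ met $I$, then $x$ would be stable by Lemma 2, contrary to Lemma 1. By Lemma 3, no index of $I$ lies on a cycle within $G$.

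Call $i\in I$ *terminal* if no other index of $I$ can be reached from $i$ within $G$. Every index of $I$ is terminal or reaches a terminal index. Fix a terminal $i$, and let $W$ be the set of indices reached from $i$ by paths of positive length within $G$. Then $W\subseteq K$, and the columns of $M$ indexed by $W\cup\{i\}$ vanish in the rows $G\setminus W$.

Put $N=M_{WW}$ and $a=M_{Wi}$. Let $\lambda$ be real, let $\xi$ solve LCP$(N,\lambda a)$, and pad $\xi$ with zeros. Then $x+\epsilon(\lambda e_i+\xi)$ solves LCP$(M,q)$ for small $\epsilon>0$. Since $x$ is isolated, we conclude that $W\neq\varnothing$ and

$$N\text{ is an }\mathbf R_0\text{-matrix},\qquad \mathrm{SOL}(N,a)=\mathrm{SOL}(N,-a)=\varnothing. \tag{10}$$

In particular, $\deg N=0$, and $a$ has entries of both signs. Moreover, $N$ has no zero column, so every index of $W$ has an arc leading into $W$. It follows that every index of $W\cup\{i\}$ reaches $C$.

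We claim that the principal submatrix indexed by $W\cup\{i\}$ has no signature. Suppose that $s$ is one, and split $W$ into $W_+$ and $W_-$ according to $s$. Both parts are nonempty because $a$ has entries of both signs. The diagonal blocks $N_+$ and $N_-$ of $N$ are nonpositive, and the off-diagonal blocks are nonnegative.

If column $j$ of a diagonal block were zero, then $e_j$ would solve LCP$(N,0)$, contrary to (10). So $N_+$ and $N_-$ are nonpositive matrices without zero columns. They are therefore $\mathbf R_0$-matrices. They have degree zero, since a negative right-hand side is infeasible.

Choose $r>0$ that is generic for $N$ and whose two parts are generic for $N_+$ and $N_-$. By (3), each of the two block problems has a nonzero solution. Padded with zeros, these give two distinct nonzero solutions of LCP$(N,r)$. In the sum (3) for $N$, the zero solution contributes $1$ and every other solution contributes $-1$. Hence $\deg N\le-1$, a contradiction. The claim is proved, and it shows that $M$ has no signature.

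If $i$ belonged to $C$, then so would all of $W$, and a signature of $M_{CC}$ would contradict the claim. Thus every terminal index lies in $U$. As arcs ending in $U$ start in $U$, we get $I\subseteq U$. □

We can now prove the main result.

**THEOREM 4.** *Let $M\in R^{n\times n}$ be an $\mathbf N_0$-matrix or have exactly one negative principal minor. For every $q$, at least one of the following holds.*

(a) *LCP$(M,q)$ has at most three isolated solutions.*

(b) *LCP$(M,q)$ has at most $2^{n-3}$ isolated solutions and has no stable solution.*

PROOF. If $d(\beta)$ is the only negative principal minor, pivoting on $\beta$ produces an $\mathbf N_0$-matrix by (4). So we may assume that $M$ is an $\mathbf N_0$-matrix. By Lemma 2, every nonzero basic isolated solution is then stable.

Suppose first that all isolated solutions are basic. Three nonzero ones would give three nonzero solutions for a generic $q'$ near $q$, contrary to Lemma 5. Counting the zero vector, we obtain (a).

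Now suppose that there is a nonbasic isolated solution $x$. By Lemma 6, its support $I$ is nonempty and lies in $U$. Since $U$ contains no cycle, some $i\in I$ receives no arc from $I$, and so $q_i=w_i=0$. Thus

$$U_0=\{j\in U:q_j=0\}$$

is nonempty. Choose $j\in U_0$ that receives no arc from $U_0$. Row $j$ of $M$ then vanishes outside the columns $U\setminus U_0$.

Assume that $y$ is a stable solution. By Lemmas 1 and 3, its support lies in $C$. Hence $(My+q)_U=q_U$, and this vector is positive on $U\setminus U_0$. Let $q'=q-\delta e_j$ with $\delta>0$ small. Any solution $y'$ of LCP$(M,q')$ near $y$ vanishes on $U\setminus U_0$, so that

$$(My'+q')_j=-\delta<0.$$

This is impossible. Therefore no solution is stable.

It follows that the zero vector is the only possible basic isolated solution. In (8) we now have $b\le1$ and $c\ge1$, so $n\ge3$. If $b=0$, then $c\le2^{n-3}$. If $b=1$, then $c\le2^{n-3}-1$. This proves (b). □

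Theorems 1 and 4 give the counterpart of the "zero, one or infinity" theorem.

**COROLLARY 2.** *Let $n\ge5$. As $q$ ranges over $R^n$ and $M$ over the $n\times n$ matrices with exactly one negative principal minor, the values taken by $|\mathrm{SOL}(M,q)|$ are precisely*

$$0,\ 1,\ 2,\ \dots,\ 2^{n-3},\ \infty .$$

*The same is true for the $n\times n$ $\mathbf N_0$-matrices.*

Our last result gives conditions under which the bound for $\mathbf N$-matrices remains valid.

**COROLLARY 3.** *Let $M$ be an $\mathbf N_0$-matrix that has no zero row, or is symmetric, or is a limit of $\mathbf N$-matrices. Then for every $q$, LCP$(M,q)$ has at most three isolated solutions, and each nonzero isolated solution is stable.*

PROOF. By the proof of Theorem 4, it suffices to exclude nonbasic isolated solutions. We do so by Lemma 6.

If $U$ is nonempty, it contains an index that receives no arc, and the corresponding row of $M$ is zero. If $M$ is symmetric, every arc lies on a cycle, so $U$ is empty. Finally, every $\mathbf N$-matrix has a signature by Lemma 4. There are only finitely many sign vectors, so every limit of $\mathbf N$-matrices has a signature as well. □

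REMARKS. The number three cannot be lowered. An $\mathbf N$-matrix with a positive entry gives three solutions for $q>0$ (see Gowda 1993, Theorem 4), and they are stable when $q$ is generic.

Corollary 3 also shows that for $n\ge5$ the matrix of Theorem 1 is not a limit of $\mathbf N$-matrices. This is why the passage from $\mathbf P$ to $\mathbf P_0$ by perturbation has no analogue for $\mathbf N$ and $\mathbf N_0$.

## 7. Concluding remarks and open problems.

For $n\ge5$, the maximum number of isolated solutions is $1$ with no negative principal minor and $2^{n-3}$ with one. It is $2^n$ with $2^{n-1}$ negative principal minors, as the negative of the identity matrix shows. We have not determined the exact maximum for the intermediate values of $k$. In particular, we do not know whether it equals $2^{n-3}$ for each fixed $k\ge2$ and all large $n$.

The bound $3k$ on stable solutions is attained for $k=1$, by the inverse of an $\mathbf N$-matrix with a positive entry. We do not claim that it is sharp for larger $k$. It would also be of interest to describe the problems with $c>0$ for which equality holds in (8).

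## References

Cottle, R. W., Pang, J.-S. and Stone, R. E. (1992). *The Linear Complementarity Problem*. Academic Press, Boston.

Gowda, M. S. (1993). Applications of Degree Theory to Linear Complementarity Problems. *Math. Oper. Res.* **18** 868–879.

Heintz, J. (1983). Definability and Fast Quantifier Elimination in Algebraically Closed Fields. *Theoret. Comput. Sci.* **24** 239–277.

Kojima, M., Megiddo, N., Noma, T. and Yoshise, A. (1991). *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Lecture Notes in Computer Science 538, Springer, Berlin.

Kojima, M. and Saigal, R. (1979). On the Number of Solutions to a Class of Linear Complementarity Problems. *Math. Programming* **17** 136–139.

Kojima, M. and Saigal, R. (1981). On the Number of Solutions to a Class of Complementarity Problems. *Math. Programming* **21** 190–203.

Mohan, S. R., Parthasarathy, T. and Sridhar, R. (1992). $\bar N$ Matrices and the Class $Q$. In *Game Theory and Economic Applications*, Lecture Notes in Economics and Mathematical Systems 389, Springer, Berlin.

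Mohan, S. R., Parthasarathy, T. and Sridhar, R. (1994). The Linear Complementarity Problem with Exact Order Matrices. *Math. Oper. Res.* **19** 618–644.

Mohan, S. R. and Sridhar, R. (1992). On Characterizing $N$-matrices Using Linear Complementarity. *Linear Algebra Appl.* **160** 231–245.

Parthasarathy, T. and Ravindran, G. (1990). $N$-matrices. *Linear Algebra Appl.* **139** 89–102.

Pye, W. C. (1992). Almost $P_0$-matrices and the Class $Q$. *Math. Programming* **57** 439–444.

Sridhar, R. (1996). The Degree of an Exact Order Matrix. *Math. Oper. Res.* **21**, no. 2. doi:10.1287/moor.21.2.427.
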